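# A Direct Proof of the Recursive Minimum Information Inequality within Families of Distributions with Shared Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic inequalities can rule out causal structures with hidden variables. A recent theorem of Chicharro strengthens them by recursively extracting observable minimum information (minInf) terms from a term that contains hidden variables. We give a short, self-contained proof of this theorem in its full generality. Every distribution admissible on the left-hand side extends to one admissible for both terms on the right-hand side, and for that distribution the inequality follows from the ordinary chain rule. The proof needs no lemma about minInf terms, no auxiliary family of distributions, and no case distinction. As a by-product, the separate minimizations generated by the recursion can be replaced by a single one, which is at least as tight and is convex for finite alphabets.

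**Keywords:** causal discovery; hidden variables; entropic inequalities; minimum information; unique information; shared marginals

**MSC:** 62H22; 62D20; 94A15; 94A17

## 1. Introduction

A causal structure implies conditional independencies among the variables it generates [1]. Those that involve hidden variables cannot be checked from data, but they can imply inequalities between observable entropies [2]. A central step in deriving such an inequality is to bound a term $I(Z;U|E)$, with $U$ hidden, from below by observable quantities.

The standard data processing (DP) inequality gives one such bound. Chicharro and Nguyen [3] obtained others from the unique information of Bertschinger et al. [4], which minimizes a conditional mutual information with two marginals held fixed. Chicharro [5] extended this approach to minInf terms with any number of fixed marginals. The main result, Theorem 1 of [5], bounds a hidden minInf term from below by an observable term plus another hidden term of the same form. It can therefore be iterated, using a different independence each time.

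The proof in [5], the only one known to us, transforms one minimization problem into the next. It relies on a DP inequality and a chain rule inequality that must first be established for minInf terms. We show that neither is needed, because all three terms of the theorem can be compared on a single distribution.

The operation that produces this distribution is classical. It is the conditionally independent gluing of two distributions along a common marginal [6,7], which also underlies the copy lemma [8]. Rauh et al. combined it with the chain rule to prove monotonicity properties [9] and a triangle inequality [10] for unique information; see also [11] (Lemma 31) for monotonicity under local operations. It is also the construction behind the DP inequalities of [3] and [5] (Proposition 5), where it is applied to a minimizer. The simplification here comes from applying it at the outset, to an arbitrary member of the initial family, and observing that the result already lies in the final family.

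Section 2 fixes the notation. Section 3.1 proves the theorem, Section 3.2 compares the two proofs, and Section 3.3 presents the by-product.

## 2. Methods

### 2.1. Conditional Mutual Information

Capital letters other than $P,Q,R$ (distributions) and $H,I$ (entropy and information) denote finite sets of random variables, and juxtaposition denotes union. We use two standard facts [12,13]. First, $I(X;Y|W)\geqslant 0$, with equality if and only if $X\perp Y|W$. Second, the chain rule

$$I(X;YY'|W)=I(X;Y|W)+I(X;Y'|WY)$$

holds, as does its analogue in the first argument.

Variables may be discrete or take values in any standard Borel space. In the latter case, information takes values in $[0,\infty]$, and a minimum that is not attained is read as an infimum.

### 2.2. Families of Distributions with Shared Marginals

We use the notation of [5] without bars or boldface. Let $Z,U,E,A_1,\dots,A_n$ be nonoverlapping sets of variables with joint distribution $P$, where only $U$ is hidden. Put $Z_0=Z$, $U_0=U$, $B_0=E$, and $A_0=\check Z_0=\varnothing$. For $j\geqslant1$, choose sets such that

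$$Z_j\check Z_j\subseteq Z_{j-1},\qquad U_j\subseteq U_{j-1},\qquad B_j\subseteq C_j\equiv A_{j-1}B_{j-1}\check Z_j, \tag{1}$$

with $Z_j$ and $\check Z_j$ disjoint. Thus, step $j$ keeps the targets $Z_j$, moves the targets $\check Z_j$ to the conditioning set, and introduces the new variables $A_j$. Every choice allowed in Theorem 1 of [5] satisfies (1). Its further requirements, such as $U_1=U$ and $\check Z_j\subseteq B_j$, will not be needed.

Write $A^{[j]}=A_0\cdots A_j$ and $\check Z^{[j]}=\check Z_0\cdots\check Z_j$. Iterating the last inclusion in (1) down to $B_0=E$ gives

$$B_j\subseteq G_j\equiv EA^{[j-1]}\check Z^{[j]}. \tag{2}$$

The family $\Delta P_j$ consists of the distributions of $ZUEA^{[j]}$ that agree with $P$ on each of the sets

$$Z_jU_jA_jB_j\qquad\text{and}\qquad Z_iC_i,\quad i=1,\dots,j.$$

A variable that appears neither in these constraints nor in the minimized term can be summed out or appended independently. Whether such variables are included has no effect on any minimum below.

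## 3. Results

### 3.1. Recursive Addition of Observable minInf Terms from a Single Distribution

A member of $\Delta P_{k-1}$ says nothing about $A_k$, but it reproduces the original distribution of $Z_kU_kB_k$. We can therefore generate $A_k$ from these variables exactly as $P$ does.

**Theorem 1** (Recursive minInf inequality; Theorem 1 of [5])**.** *In the setting of Section 2.2, let $1\leqslant k\leqslant n$ and suppose that $Z_k\perp_P A_k|U_kB_k$. Then*

$$
\begin{aligned}
\min_{Q\in\Delta P_{k-1}} I_Q(Z_{k-1};U_{k-1}|EA^{[k-1]}\check Z^{[k-1]})\;\geqslant\;&\min_{Q\in\Delta P_k} I_Q(Z_k;A_k|EA^{[k-1]}\check Z^{[k]})\\
&+\min_{Q\in\Delta P_k} I_Q(Z_k;U_k|EA^{[k]}\check Z^{[k]}).
\end{aligned}
\tag{3}
$$

**Proof.** Take any $R\in\Delta P_{k-1}$. It agrees with $P$ on $Z_{k-1}U_{k-1}A_{k-1}B_{k-1}$, and hence, by (1), on the subsets $Z_kC_k$ and $Z_kU_kB_k$. Extend $R$ to $A_k$ by

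$$Q\equiv R\cdot P(A_k|Z_kU_kB_k). \tag{4}$$

Then $Q$ inherits from $R$ the marginals $P(Z_iC_i)$ for all $i\leqslant k$, and its marginal on $Z_kU_kA_kB_k$ is $P(Z_kU_kB_k)P(A_k|Z_kU_kB_k)$. Thus $Q\in\Delta P_k$.

By hypothesis, the last factor in (4) depends on its conditioning variables only through $U_kB_k$. Since $B_k\subseteq G_k$, this gives $I_Q(Z_k;A_k|U_kG_k)=0$. Therefore,

$$
\begin{aligned}
I_R(Z_{k-1};U_{k-1}|EA^{[k-1]}\check Z^{[k-1]})
&\overset{(a)}{\geqslant} I_Q(Z_k;U_k|G_k)\\
&\overset{(b)}{=} I_Q(Z_k;U_kA_k|G_k)\\
&\overset{(c)}{=} I_Q(Z_k;A_k|G_k)+I_Q(Z_k;U_k|G_kA_k).
\end{aligned}
\tag{5}
$$

Each step is the chain rule. In (a), we replace $R$ by its extension $Q$, shrink the two arguments to $Z_k\check Z_k$ and $U_k$, and move $\check Z_k$ to the conditioning set, discarding only nonnegative terms. Step (b) adds the term just shown to vanish. Step (c) expands with $A_k$ first.

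Because $Q\in\Delta P_k$, each term in the last line of (5) is at least the corresponding minimum in (3). Since $R$ was arbitrary, (3) follows. □

### 3.2. Comparison with the Original Proof

The proof in Appendix E of [5] treats $k=1$ with $B_1=C_1$ separately. In the remaining cases, it relaxes $\Delta P_{k-1}$ to two auxiliary families and passes through five intermediate minimization problems, in Equations (A7)–(A10). Two of the transitions invoke the minInf chain rule inequality (Lemma A1). Another invokes the equality of minima in Proposition 5, which is proved by selecting a minimizer, extending it, and showing that the extension is again a minimizer.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof in [5] | Section 3.1 |
|---|---|---|
| Extension of a distribution to $A_k$ | once | once |
| Preliminary results on minInf terms | 2 | 0 |
| Auxiliary families of distributions | 2 | 0 |
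| Intermediate minimization problems | 5 | 0 |
| Existence of a minimizer | used | not used |
| Optimality of the extension | proved | not needed |
| Case distinction | yes | no |

These steps disappear because (3) only requires an upper bound on its right-hand side, and any feasible distribution provides one. The distribution (4) need not be optimal for either term.

### 3.3. A Single Convex Minimization for the Whole Recursion

The following consequence is not needed for Theorem 1. Since one distribution serves both terms in (5), one distribution serves the entire recursion. Let $\Delta P_{\mathrm{obs}}$ be the family of distributions of the observable variables $ZEA^{[n]}$ that agree with $P$ on $Z_jA_jB_j$ for $j=0,\dots,n$. Define

$$\Phi(Q)\equiv\sum_{j=1}^n I_Q(Z_j;A_j|G_j),\qquad \varepsilon_j\equiv I_P(Z_j;A_j|U_jB_j).$$

**Proposition 1** (Joint minimization of the observable terms)**.** *In the setting of Section 2.2, with no independence assumed,*

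$$I_P(Z;U|E)+\sum_{j=1}^n\varepsilon_j\;\geqslant\;\min_{Q\in\Delta P_{\mathrm{obs}}}\Phi(Q). \tag{6}$$

*If the observable variables have finite alphabets, then $\Phi$ is convex on the polytope $\Delta P_{\mathrm{obs}}$.*

**Proof.** See Appendix A. □

When the independence in Theorem 1 holds at every step, all $\varepsilon_j$ vanish, and (6) is an observable lower bound on $I_P(Z;U|E)$. The bound used in Proposition 6 of [5] instead minimizes each summand of $\Phi$ separately. For the $j$th summand, it preserves the marginals on $Z_jA_jB_j$ and on $Z_iC_i$ for $i\leqslant j$. Since $Z_iC_i\subseteq Z_{i-1}A_{i-1}B_{i-1}$, every member of $\Delta P_{\mathrm{obs}}$ meets these constraints, so (6) is at least as tight.

For the same choice of sets, the improvement can be strict. Let $Z$ be a uniform bit, and let $U$ and $A_2$ be copies of it. Let $E$ be $Z$ passed through an erasure channel with erasure probability $1/2$, and let $A_1$ be a copy of $E$. For $j=1,2$, take $Z_j=Z$, $U_j=U$, and $B_j=\check Z_j=\varnothing$, so that $\varepsilon_j=0$.

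Both separate minima vanish. The term $I_Q(Z;A_1|E)$ is zero at $Q=P$, and $I_Q(Z;A_2|EA_1)$ is zero when $A_1$ is erased exactly if $E$ is not. In contrast, every $Q\in\Delta P_{\mathrm{obs}}$ has $A_2=Z$, so

$$\Phi(Q)=I_Q(Z;A_1A_2|E)=H_P(Z|E)=\tfrac12\text{ bit}=I_P(Z;U|E).$$

## 4. Discussion

We have derived the recursive minInf inequality of [5] from one extension of a distribution and the chain rule. The argument separates the roles of the hypotheses: the inclusions (1) make the extension feasible, and the conditional independence cancels a single term. The applications of the theorem in [5], including the instrumental entropic inequalities, can rest on this proof unchanged.

Appendix G of [5] notes that the individual minInf terms generally require non-convex optimization. For finite alphabets, Proposition 1 shows that a causal test can avoid computing them individually. When the target stays constant, $\Phi(Q)=I_Q(Z;EA^{[n]})-I_P(Z;E)$, and the joint minimization has the form of the union information of Griffith and Koch [14]. Convexity is familiar in that setting [4], and Proposition 1 shows that it persists when targets are discarded or moved to the conditioning set.

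## Appendix A. Proof of Proposition 1

Apply (4) successively for $k=1,\dots,n$, starting from $P(ZUE)\in\Delta P_0$, to obtain

$$Q=P(ZUE)\prod_{j=1}^nP(A_j|Z_jU_jB_j).$$

The first paragraph of the proof of Theorem 1 uses no independence. By induction, the marginal of $Q$ on $ZUEA^{[j]}$ therefore lies in $\Delta P_j$ for every $j$. In particular, the observable marginal of $Q$ lies in $\Delta P_{\mathrm{obs}}$.

By construction, $A_j\perp_Q G_j|Z_jU_jB_j$. Together with $B_j\subseteq G_j$ and the chain rule, this gives

$$I_Q(Z_j;A_j|U_jG_j)\leqslant I_Q(Z_jG_j;A_j|U_jB_j)=I_Q(Z_j;A_j|U_jB_j)=\varepsilon_j. \tag{A1}$$

Put $h_j=I_Q(Z_j;U_j|EA^{[j]}\check Z^{[j]})$. Using (A1) to bound the term added in step (b) of (5), we obtain

$$h_{j-1}+\varepsilon_j\geqslant I_Q(Z_j;A_j|G_j)+h_j.$$

Chaining these inequalities, with $h_0=I_P(Z;U|E)$ and $h_n\geqslant0$, proves (6).

For convexity, now let $Q$ range over $\Delta P_{\mathrm{obs}}$, and write the $j$th summand of $\Phi$ as $H_Q(Z_j|G_j)-H_Q(Z_j|G_jA_j)$. For $j<n$, we have $G_{j+1}=G_jA_j\check Z_{j+1}$ and $Z_{j+1}\check Z_{j+1}\subseteq Z_j$. The chain rule of entropy then yields

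$$H_Q(Z_j|G_jA_j)=H_Q(\check Z_{j+1}|G_jA_j)+H_Q(Z_{j+1}|G_{j+1})+H_Q(Z_j|G_{j+1}Z_{j+1}).$$

The middle terms telescope, leaving

$$
\begin{aligned}
\Phi(Q)={}&H_Q(Z_1|G_1)-H_Q(Z_n|G_nA_n)\\
&-\sum_{j=1}^{n-1}\Big[H_Q(\check Z_{j+1}|G_jA_j)+H_Q(Z_j|G_{j+1}Z_{j+1})\Big].
\end{aligned}
\tag{A2}
$$

The first term is constant on $\Delta P_{\mathrm{obs}}$, because $Z_1G_1\subseteq ZE=Z_0A_0B_0$. Conditional entropy is concave in the joint distribution, since $H(X|Y)\geqslant H(X|Y\Theta)$ when $\Theta$ labels the components of a mixture. All the remaining entropies in (A2) carry a negative sign, so $\Phi$ is convex. □
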